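# Rates of learning for the Ornstein-Uhlenbeck Dirichlet process, its superpositions and other time-varying priors of finite order

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how quickly normal location mixtures built from normalized Ornstein-Uhlenbeck (OU) processes learn a time-varying density from $n$ independent, equally spaced observations in $\mathbb R^d$. The true density has light tails, and its logarithm has smoothness $\beta$ in time and $\gamma$ in the observation. With $p$ superposed OU processes and exponential hyperpriors, the worst-case Kullback-Leibler risk of the filter is $n^{-2/(2+1/\min(\beta,p)+d/\gamma)}$, for Dirichlet and normalized generalized gamma marginals alike. This is the minimax rate if and only if $\beta\le p$. The barrier at $p$ holds for every prior whose atoms are drawn from a fixed positive continuous density, independently of the weights, and in which the future weights of existing atoms span at most $p$ dimensions. The usual autoregressive priors have $p=1$, whatever their marginal law or autocorrelation function. A continuous superposition with polynomially tailed decay rates removes the barrier and also adapts to change points. For Dirichlet marginals with fixed mass, the posterior contracts at the corresponding rates. A lower bound for general kernels is applied to a volatility model.

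## 1 Introduction

A time-varying mixture model gives an observation made at time $t$ the density $f_t(y)=\int k(y|\theta)\,dG_t(\theta)$ and places a prior on the path $\{G_t\}$. Many such priors are built from a recursion

$$G_{t+1}=w_tG_t+(1-w_t)F_t, \tag{1}$$

where $F_t$ is a discrete distribution whose atoms are fresh draws from a centring distribution $H$. Pennell and Dunson (2006) and Griffin and Steel (2006) give examples. Griffin (2007) obtains a stationary version in continuous time by normalizing the OU processes of Barndorff-Nielsen and Shephard (2001). Dirichlet marginals give the OUDP process, and other normalized random measures give the OUNRM processes. He proposes two directions for further work: non-Dirichlet marginals, and superpositions of OU processes with richer autocorrelation functions.

These priors are usually compared through their marginal laws and autocorrelations. Neither tells us how well a model will track a changing distribution. Quintana *et al* (2022) review dependent Dirichlet processes. Their support is studied by Barrientos *et al* (2012), and Pati *et al* (2013) prove consistency for related stick-breaking mixtures. Adaptive rates for smooth conditional densities are known for finite mixtures with logit weights (Norets and Pati 2017), splines (Shen and Ghosal 2016) and orthogonal polynomials (Norets and Petterson 2026). Akakpo and Lacour (2011) treat inhomogeneous smoothness by penalization. These rate results do not cover (1) or the OUNRM processes, and they do not say what such dynamics are unable to learn.

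This paper shows that the rate is governed by an integer, which will be called the *order* of the prior. It is the dimension of the space spanned by the future weights of the atoms already present. Recursion (1) has order 1, and a superposition of $p$ OU processes has order $p$. For normal location mixtures, under the conditions of Section 2 and ignoring logarithmic factors, there are three conclusions.

* A superposition of $p$ OU processes attains the minimax rate for temporal smoothness up to $p$, for all the usual marginal processes.
* No prior of order $p$ can make use of temporal smoothness beyond $p$ in the worst case, provided that its atoms are drawn from a fixed $H$ independently of the weights. The law of the weights is arbitrary and may depend on $n$. The bound applies to the predictive risk, so averaging over the posterior does not avoid it.
* One continuous superposition, with a polynomial upper tail for the decay rate, is minimax at every smoothness, including paths with change points.

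Superposition therefore plays the role that the degree plays for a spline, and this role has nothing to do with long memory.

Section 2 defines the priors and the risk. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 considers volatility estimation and Section 6 is a discussion. The proofs are in the appendix.

## 2 Background

### 2.1 Superposed OUNRM processes

Let $\nu$ be a function on $(0,\infty)$ that is nonnegative, is bounded away from zero on $(0,1]$, and satisfies $\int\log(1+J)\nu(J)\,dJ<\infty$. Let $\mu$ be a distribution on $(0,\infty)$ and let $M>0$.

**Definition 1** Let $(\tau_i,J_i,\lambda_i,\theta_i)$ be the points of a Poisson process with intensity $M\lambda\,\nu(J)\,d\tau\,dJ\,\mu(d\lambda)H(d\theta)$, where $\tau\in\mathbb R$. The superposed OUNRM process is $G_t=G_t^*/G_t^*(\mathbb R^d)$, where

$$G_t^*=\sum_i I(\tau_i\le t)\,J_i\exp\{-\lambda_i(t-\tau_i)\}\,\delta_{\theta_i}.$$

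This is the construction of Griffin (2007), combined with the superposition of Barndorff-Nielsen (2001). The process is stationary. For every $\mu$, the measure $G_t^*$ is completely random with Lévy density $Mu(x)$, where $u(x)=x^{-1}\int_x^\infty\nu(J)\,dJ$.

**Example 1: Dirichlet.** If $\nu(J)=e^{-J}$, then $G_t$ follows a Dirichlet process with mass $M$ and centring distribution $H$.

**Example 2: Generalized gamma.** If $\nu(J)=(aJ^{-1-a}+bJ^{-a})e^{-bJ}$ with $0<a<1$ and $b\ge0$, then $u(x)=x^{-1-a}e^{-bx}$. This includes the normalized inverse Gaussian and stable processes.

Except in Theorem 3 and Section 5, the mixture is

$$f_t(y)=\int\varphi_\sigma(y-\theta)\,dG_t(\theta), \tag{2}$$

where $\varphi_\sigma$ is the $N(0,\sigma^2I_d)$ density. Two families of priors will be used. In both, $H$ is a fixed nondegenerate normal distribution and $1/\sigma$ is exponentially distributed.

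* Under $\Pi_p$, the distribution $\mu$ is uniform on $p$ decay rates, which have independent exponential priors.
* Under $\Pi_\infty$, the distribution $\mu$ is fixed and has a finite mean. On $[1,\infty)$ it has a density of at least $c\lambda^{-a}$, for some $c,a>0$.

The marginal process is specified in one of two ways.

* **(D)** $\nu(J)=e^{-J}$ and $M$ is fixed.
* **(G)** $\nu$ is any function as above and $M$ has an exponential prior.

The hyperparameters are independent, and none of these priors depends on $n$.

### 2.2 Risk and smoothness

The observations $y_i\sim f^0_{t_i}$ are independent, with $t_i=i/n$ for $i=1,\dots,n$. The filter predicts $y_i$ by the posterior mean $\hat f_i$ of $f_{t_i}$ given $y_1,\dots,y_{i-1}$. Its risk is

$$R_n=\frac1n\sum_{i=1}^n E\,\mathrm{KL}(f^0_{t_i},\hat f_i)=\frac1n\mathrm{KL}(P^0_n,m_n),$$

where $P_n^0$ is the true law of the data and $m_n$ is their prior predictive law. Posterior contraction is measured by

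$$d_n^2(f,f^0)=\frac1n\sum_i\int\Big(\sqrt{f_{t_i}}-\sqrt{f^0_{t_i}}\Big)^2.$$

Write $C^\gamma$ for the usual Hölder norm. For integer $\gamma$ it bounds the Lipschitz constant of the derivatives of order $\gamma-1$. Fix $A\ge1$ and consider the following conditions.

* **(S)** For all $t$, $f^0_t(y)\le A\exp\{-|y|^{1/A}\}$. For all $t$ and $x\ge1$, the $C^\gamma$ norm of $\log f_t^0$ on $\{|y|\le x\}$ is at most $Ax^A$.
* **(T)** For all $y$, the $C^\beta$ norm of $t\mapsto\log f^0_t(y)$ on $[0,1]$ is at most $A(1+|y|)^A$.
* **(T′)** For every $K\ge1$, $[0,1]$ can be split into at most $K$ intervals with the following property. On each interval, and for each $y$, $t\mapsto\log f^0_t(y)$ is uniformly within $A(1+|y|)^AK^{-\beta}$ of a polynomial of degree less than $\beta$.

Let $\mathcal C(\beta,\gamma)$ be the class defined by (S) and (T), and $\mathcal A(\beta,\gamma)$ the class defined by (S) and (T′). After enlarging $A$, the second class contains the first. It also contains paths that satisfy (T) only between finitely many change points. Define

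$$\epsilon_n(\beta)=n^{-1/(2+1/\beta+d/\gamma)}.$$

The notation $a_n\preceq b_n$ means that $a_n\le C(\log n)^Cb_n$ for some $C$ and all large $n$.

## 3 Rates for superposed processes

**Theorem 1** Assume (D) or (G), and let $\beta,\gamma>0$.

(i) Under $\Pi_p$, $R_n\preceq\epsilon_n(\min(\beta,p))^2$ uniformly over $\mathcal C(\beta,\gamma)$.

(ii) Under $\Pi_\infty$, $R_n\preceq\epsilon_n(\beta)^2$ uniformly over $\mathcal A(\beta,\gamma)$.

**Theorem 2** Assume (D). In either case of Theorem 1, let $\epsilon^2$ be the stated rate. There is a $C$ such that the posterior probability of $\{d_n(f,f^0)>\epsilon(\log n)^C\}$ tends to zero in probability, uniformly over the stated class.

The mechanism is simple. A single normalized OU process is constant between jumps. Now take $p$ decay rates $\Lambda+j\kappa$, for $j=0,\dots,p-1$. The common rate $\Lambda$ cancels on normalization, and between jumps $G_t$ is a ratio of polynomials in $e^{-\kappa t}$. It traces a rational Bézier curve (see Farin 2002) whose control points are measures. The spacing $\kappa$ is chosen to keep the control points positive. The cancelled rate $\Lambda$ remains free, and is used to erase the past before the next piece of the curve begins. In this way the prior generates piecewise curves of degree $p-1$.

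## 4 Priors of finite order

**Definition 2** A prior has *order $p$*, with centring distribution $H$, if $G_t=\sum_i\pi_i(t)\delta_{\theta_i}$ at the observation times and the following conditions hold.

1. The $\theta_i$ are i.i.d. from $H$, independently of all the weights and, in model (2), of $\sigma$.
2. Almost surely, for each observation time $s$, the matrix $(\pi_i(t))$ has rank at most $p$. Here $t$ ranges over the observation times $t\ge s$, and $i$ ranges over the atoms that had positive weight at some observation time before $s$.

No Markov property, stationarity or particular marginal law is required.

**Example 3: Autoregressions.** Suppose that the atoms in (1) are independent of the weights. The prior then has order 1 for any joint law of the weights, since all existing atoms are multiplied by the same factor. A linear recursion involving the last $p$ values of $G$ has order $p$.

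**Example 4: Superpositions.** If $\mu$ has $p$ atoms, then the process of Definition 1 has order $p$, whatever priors are placed on $M$, $\nu$ and $\mu$.

**Example 5: Renewal.** Redraw $G$ from a Dirichlet process at the epochs of a stationary renewal process. The autocorrelation at lag $t$ is the probability of no epoch in $(0,t]$, which can decay as slowly as any power. The order is 1.

The first lower bound applies to any fixed kernel and to any smooth path that is not degenerate.

**Theorem 3** Fix a kernel $k$ and a distribution $H$. Suppose that $t\mapsto f^0_t$ is $p$ times continuously differentiable in $L^1$ near some $t_0\in(0,1)$. Suppose also that the $p+2$ functions

$$f^0_{t_0},\quad\partial_tf^0_{t_0},\quad\dots,\quad\partial_t^pf^0_{t_0},\quad\int k(\cdot|\theta)\,dH(\theta)$$

are linearly independent. Then there is a $c>0$ such that, for all large $n$, every prior of order $p$ with centring distribution $H$ has

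$$R_n\ge c\,n^{-2p/(2p+1)}.$$

The second lower bound allows an unknown bandwidth and matches Theorem 1.

**Theorem 4** Consider model (2), let $H$ have a positive continuous density, and fix $p$ and $\gamma$. There is a path $f^0$ that is a polynomial of degree $p$ in $t$, belongs to $\mathcal C(\beta,\gamma)$ for every $\beta$ (with $A$ depending on $\beta$), and has the following properties.

(i) $\epsilon_n(p)^2\preceq R_n$, uniformly over all priors of order $p$ with centring distribution $H$ and all priors for $\sigma$.

(ii) If $H$ is normal and the prior is $\Pi_p$ with (D) or (G), then for some $C$ the posterior probability of $\{d_n(f,f^0)\le\epsilon_n(p)(\log n)^{-C}\}$ tends to zero in probability.

**Corollary 1** Assume (D) or (G), and let $A$ be large enough. The following hold up to logarithmic factors.

* The minimax value of $R_n$ over $\mathcal C(\beta,\gamma)$, and over $\mathcal A(\beta,\gamma)$, is $\epsilon_n(\beta)^2$. It is attained by $\Pi_\infty$.
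* The worst-case risk of $\Pi_p$ over $\mathcal C(\beta,\gamma)$ is $\epsilon_n(\min(\beta,p))^2$.
* If $\beta>p$, then no prior of order $p$ with the same $H$ is minimax over $\mathcal C(\beta,\gamma)$.

The idea behind the lower bounds is that, over a short interval, the existing atoms can reproduce the true path in only $p$ directions. New atoms have to supply the rest. Their mean contribution lies in one further known direction, and their fluctuation points the wrong way with probability bounded away from zero, whatever their weights. Each interval therefore costs a fixed factor of prior probability.

## 5 Example: Volatility estimation

Griffin (2007) models returns using the kernel $N(0,\theta)$ and an OUDP with an inverse gamma centring distribution, which is taken here to be fixed. Suppose that the returns are really $N(0,v(t))$, where $v$ is smooth, positive and not constant.

At a point where $v'\ne0$, the derivative $\partial_t^jf^0_t$ is a normal density multiplied by a polynomial of exact degree $j$ in $y^2$. The density $\int k(\cdot|\theta)\,dH(\theta)$ has Student $t$ tails. The independence condition of Theorem 3 therefore holds for every $p$.

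It follows that the OUDP filter has risk at least $cn^{-2/3}$, whatever the priors for $M$ and $\lambda$. The same holds for every OUNRM marginal, and $p$ superposed components give at least $cn^{-2p/(2p+1)}$. This is true even for $v(t)=1+at$ with $a\in(0,1)$, where a parametric filter with a uniform prior on $a$ has risk $O(n^{-1}\log n)$.

## 6 Discussion

Among the priors of Section 2, changing the marginal process leaves the exponent of the rate unchanged, while adding an OU component can improve it. Long memory is not the relevant property. Example 5 can have long memory and still has order 1, whereas Theorem 1(ii) places no condition on $\mu$ near zero.

The results have some limits. The powers of $\log n$ have not been optimized. The risk is an average over time and refers to the exact filter rather than a particle approximation. The upper bound on posterior contraction is proved only for Dirichlet marginals with fixed $M$. The lower bounds treat $H$ as fixed. They do not cover priors, such as Fleming-Viot processes, in which the weights of existing atoms fluctuate separately.

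## A Proofs

Throughout, $n$ is large and the constants $c,C$ may change from line to line. In A.1–A.3 they are uniform over the smoothness class.

### A.1 Two approximation lemmas

The first lemma combines the bias correction used by Kruijer *et al* (2010) and Shen *et al* (2013) with the lattice sums of Maz'ya and Schmidt (1996). Let $\epsilon=\epsilon_n(\beta)$ and put

$$\sigma_0=\epsilon^{1/\gamma}\ge 1/n,\qquad\delta=\sigma_0/\log n,\qquad Y=(\log n)^{2A},\qquad\Theta=\{\theta\in\delta\mathbb Z^d:|\theta|\le Y+2\}.$$

Let $\xi$ be standard normal. Choose finitely many points $z\in\mathbb R^d$ and coefficients $c_z$ such that $\sum_zc_zE\,P(z+\xi)=P(0)$ for all polynomials $P$ of degree less than $\gamma$. This is possible because $P\mapsto E\,P(\cdot+\xi)$ is a bijection of that space, and point evaluations span its dual. In particular $\sum_z c_z=1$. Define

$$Dg(\theta)=\sum_zc_z\,g(\theta+\sigma_0z),\qquad Tg(y)=\delta^d\sum_{\theta\in\Theta}Dg(\theta)\,\varphi_{\sigma_0}(y-\theta).$$

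**Lemma 1** Let $f$ satisfy (S). On the ball of radius $Y+3$,

$$|\log f(y')-\log f(y)|\le o(1)\,(1+|y'-y|/\sigma_0). \tag{3}$$

For $|y|\le Y+1$ we have $|Tf(y)/f(y)-1|\preceq\epsilon$. If $|g|\le af$ on the larger ball, then also $|Tg(y)|\le Caf(y)$.

*Proof.* On the larger ball, $\log f$ is Hölder with exponent $\min(\gamma,1)$ and constant $\preceq1$. Since $\sigma_0$ is a negative power of $n$, this gives (3). As $\delta\le\sigma_0$,

$$\delta^d\sum_{\theta\in\delta\mathbb Z^d}\varphi_{\sigma_0}(y-\theta)\,e^{2|y-\theta|/\sigma_0}\le C. \tag{4}$$

The last claim follows from (3) and (4).

Let $P$ be the Taylor polynomial of $f(y+\cdot)/f(y)$ of the largest degree below $\gamma$. Its coefficients are $\preceq1$. Taylor's theorem for $f=\exp(\log f)$ along a segment, together with (3), gives

$$|f(y+\sigma_0v)/f(y)-P(\sigma_0v)|\preceq\sigma_0^\gamma|v|^\gamma e^{|v|}$$

within the larger ball. By (4), replacing $f/f(y)$ by $P(\cdot-y)$ in $Tf(y)/f(y)$ causes an error $\preceq\epsilon$.

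Lattice points outside $\Theta$ are at distance at least 1 from $y$, so including them changes the sum by less than $1/n$. By Poisson summation, the full lattice sum differs from the corresponding integral by $\preceq e^{-c\log^2n}$. Indeed, the error consists of the Fourier transform of a polynomial times $\varphi_1$, evaluated at the nonzero points of $2\pi(\log n)\mathbb Z^d$. The integral is $\sum_zc_zE\,P(\sigma_0(z+\xi))=1$. ∎

For $p\ge1$ and $\kappa>0$, put

$$e_j(x)=\binom{p-1}{j}2^{1-p}e^{-j\kappa x}\quad(0\le j<p),\qquad W(x)=\sum_je_j(x)=\Big(\frac{1+e^{-\kappa x}}2\Big)^{p-1}.$$

**Lemma 2** Let $0<\eta\le1$. Let $g$ be entire and real on $\mathbb R$, with $g(0)=1$ and $|g(x)-1|\le\eta/(2p)$ for complex $|x|\le4p/\kappa$. Then there are $b_0,\dots,b_{p-1}\in[1-\eta,1+\eta]$ such that

$$\Big|g(x)-\sum_jb_j\frac{e_j(x)}{W(x)}\Big|\le(\kappa x)^p\qquad\text{for }0\le\kappa x\le\tfrac12.$$

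*Proof.* Put $v=\tanh(\kappa x/2)$. Then $e_j(x)/W(x)$ is the probability that exactly $j$ of $p-1$ independent signs, each with mean $v$, are negative.

On the complex disc $|v|\le v_0=1-1/(2p)$ we have $|x|=2|\mathrm{artanh}\,v|/\kappa\le4p/\kappa$. By Cauchy's estimates, $g=1+\sum_{k\ge1}a_kv^k$ with $|a_k|\le\eta v_0^{-k}/(2p)$. Since $v_0^p\ge1/2$, we have $\sum_{1\le k<p}|a_k|\le\eta$.

For $k<p$, the power $v^k$ is the expected product of the first $k$ signs. Conditioning on the number of negative signs expresses it as a combination of the $e_j/W$ with coefficients in $[-1,1]$. This defines the $b_j$. Finally, $v/v_0\le\kappa x\le1/2$, so the terms with $k\ge p$ contribute at most $(\kappa x)^p$. ∎

### A.2 Proof of theorem 1

In case (i), replace $\beta$ by $\min(\beta,p)$, enlarging $A$ if necessary. In case (ii), put $p=\lceil\log_2n\rceil$. Let $\epsilon=\epsilon_n(\beta)$ and $K=\lceil\epsilon^{-1/\beta}\rceil$. Then $K\sigma_0^{-d}\le2n\epsilon^2$.

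As in Barron (1998), Jensen's inequality shows that, for any prior event $\mathcal E$,

$$nR_n\le-\log\Pi(\mathcal E)+\sup_{f\in\mathcal E}\sum_i\mathrm{KL}(f^0_{t_i},f_{t_i}). \tag{5}$$

It is enough to find an event for which both terms are $\preceq n\epsilon^2$.

**Step 1: Blocks.** Put $\eta=1/(4\sum_z|c_z|)$. We divide the observation times into $\preceq K$ consecutive blocks. Each block $I$, with first time $s$, is given a number $\kappa$ with $1\le\kappa\preceq n$. For each $|y|\le Y+3$ it is also given a real polynomial $P$ with $P(0)=0$. The following will hold, where $x=t-s$ for $t\in I$:

* (a) $|\log f^0_t(y)-\log f^0_s(y)-P(x)|\preceq\epsilon$;
* (b) $|P|\le\eta/(4p)$ on the complex disc of radius $4p/\kappa$;
* (c) $\kappa x\le1/2$ and $(\kappa x)^p\preceq\epsilon$.

In case (i), use blocks of $\lceil n/K\rceil$ observations, the last possibly shorter, so that $x\le1/K$. Take $P$ from the Taylor expansion at $s$. Its coefficients are $\preceq1$, so the common value $\kappa=(\log n)^C$ gives (b) for large $C$. Condition (c) holds because $p\ge\beta$.

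In case (ii), start from the partition in (T′). On an interval of length $h>0$, the approximating polynomial has supremum $\preceq1$. Its $k$th Taylor coefficient at any point of the interval is therefore $\preceq h^{-k}$. Take $\kappa=(\log n)^C/h$, which gives (b). Cut the interval into $\lceil2(\log n)^C\rceil$ equal parts, which gives (c) because $2^{-p}\le1/n$. For a block with a single observation, use $P=0$ and $\kappa=1$ instead. Every other block has $h\ge1/n$.

**Step 2: A mixture on each block.** Apply Lemma 2 to $e^P$, for each $y$, to obtain $b_j(y)$. By (a) and (c), the function

$$\tilde f_t(y)=f^0_s(y)\sum_jb_j(y)\,e_j(x)/W(x)$$

satisfies $|\tilde f_t/f^0_t-1|\preceq\epsilon$ for $|y|\le Y+3$. By (3) and the choice of $\eta$, the ratio $D(f^0_sb_j)(\theta)/f^0_s(\theta)$ lies in $[1/2,3/2]$. Hence the numbers

$$J_{Ij\theta}=e_j(0)\,\delta^d\,D(f^0_sb_j)(\theta),\qquad\theta\in\Theta,$$

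lie in $(0,1/2)$ and satisfy $\log(1/J_{Ij\theta})\preceq1$. Define

$$g_t(y)=T\tilde f_t(y)=\frac1{W(x)}\sum_{j,\theta}J_{Ij\theta}\,e^{-j\kappa x}\,\varphi_{\sigma_0}(y-\theta).$$

By Lemma 1, $|g_t/f^0_t-1|\preceq\epsilon$ on $\mathcal B=\{|y|\le Y+1\}$.

The weight of $\theta$ in $g_t$ is within a factor 2 of $\delta^df^0_s(\theta)$. By (S), the atoms with $|\theta|>Y$ have total weight $\preceq e^{-\log^2n}$. The other atoms are at distance at least 1 from $\mathcal B^c$. Hence $\int_{\mathcal B^c}g_t\le1/n$ and $\int g_t=1+o(1)$.

The atom at the origin gives $g_t(y)\ge\exp\{-Cn^2(1+|y|^2)\}$. By (S), $\int_{\mathcal B^c}f^0_t\log(f^0_t/g_t)\le1/n$. Using $\log a\le a-1$, we conclude that

$$\mathrm{KL}\Big(f^0_t,\frac{g_t}{\int g_t}\Big)\le\int\Big(f^0_t\log\frac{f^0_t}{g_t}-f^0_t+g_t\Big)\preceq\epsilon^2. \tag{6}$$

**Step 3: Erasing earlier blocks.** Let $n_I$ be the size of block $I$. In case (i), use the value $\lceil n/K\rceil$ for the last block as well. Put

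$$Q=\log^2n,\qquad\Lambda_I=Qn(1+\log n_I)/n_I.$$

Consider ideal atoms indexed by $(I,j,\theta)$, born at time $s$ with size $J_{Ij\theta}$, decay rate $\Lambda_I+j\kappa$ and location $\theta$. At time $t=s+x\in I$, the atoms of block $I$ give the unnormalized density $e^{-\Lambda_Ix}W(x)g_t$. Their mass is at least

$$\tfrac12e^{-\Lambda_Ix-p/2}\ge e^{-2\log^3n}.$$

An earlier block $I'$ has remaining mass at most $2\exp\{-\Lambda_{I'}(n_{I'}/n+x)\}$. We claim that

$$\Lambda_{I'}(n_{I'}/n+x)-\Lambda_Ix\ge Q\qquad\text{for }0\le x\le n_I/n.$$

The left side is linear in $x$, and the claim is clear at $x=0$. At $x=n_I/n$, with $r=n_I/n_{I'}$, the left side is at least $Q(r-\log r)\ge Q$. This proves the claim. All earlier blocks together therefore have at most $4ne^{p/2-Q}\le1/n$ times the mass of the current block.

**Step 4: The prior event.** Put $\rho=n^{-5}$ and $\omega=e^{-3\log^3n}$. To each ideal atom attach the box

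$$\tau\in(s-\rho,s],\quad J\in J_{Ij\theta}[1,1+\rho],\quad\lambda\in\Lambda_I+j\kappa+[0,\rho],\quad|\theta'-\theta|\le\rho.$$

The boxes are disjoint, and there are $\preceq K\sigma_0^{-d}$ of them. Shorten the time window of a box, if necessary, so that its intensity given the hyperparameters is at most 1. Let $\mathcal E$ be the event on which:

* $\sigma\in\sigma_0[1,1+\rho]$;
* each box contains exactly one Poisson point;
* for the remaining points, the mass at time 0 plus the sum of the jumps in $(0,1]$ is at most $\omega$;
* in case (i), the $p$ decay rates lie in the $p$ windows above, which are the same for every block;
* under (G), $M\in[\omega^2,2\omega^2]$.

The decay rates in the boxes are $\preceq n$. So on $\mathcal E$, the unnormalized weights of these points at the observation times are within a factor $1\pm n^{-2}$ of the ideal weights. Also

$$\varphi_\sigma(y-\theta')\ge e^{-(1+|y|)/n}\varphi_{\sigma_0}(y-\theta).$$

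Step 3 now gives $f_t(y)\ge e^{-C(1+|y|)/n}g_t(y)/\int g_t$. By (6), the second term of (5) is $\preceq n\epsilon^2$.

For the first term, the negative log-probability of the restrictions on the hyperparameters is $\preceq1/\sigma_0+K$. This uses $\Lambda_I\preceq K$ in case (i). Given these restrictions, the logarithm of the reciprocal intensity of each box is $\preceq1$. This follows from the lower bounds on $\nu$, $\mu$ and the density of $H$. The boxes therefore contribute $\preceq K\sigma_0^{-d}$.

The remaining points are independent of the boxes. Their total is at most $X=G_0^*(\mathbb R^d)+\sum_{0<\tau_i\le1}J_i$. Let $\bar\lambda$ be the mean of $\mu$, so that $\bar\lambda\preceq K$.

Under (D), $G_0^*(\mathbb R^d)$ is gamma distributed, and there is no jump in $(0,1]$ with probability $e^{-M\bar\lambda}$. Hence $\Pi(X\le\omega)\ge ce^{-M\bar\lambda}\omega^M$. Under (G), given the hyperparameters,

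$$\Pi(X>\omega)\le M\int\min(x/\omega,1)\{u(x)+\bar\lambda\nu(x)\}\,dx\le CM(1+\bar\lambda)/\omega\le\tfrac12.$$

In both cases $-\log\Pi(\mathcal E)\preceq K\sigma_0^{-d}\preceq n\epsilon^2$. ∎

### A.3 Proof of theorem 2

Let $L_n=\int\prod_i(f_{t_i}/f^0_{t_i})(y_i)\,d\Pi$. Then $E(-\log L_n)=nR_n$ and $E(\log L_n)_+\le EL_n\le1$. By Theorem 1, we can choose $N=n\epsilon^2(\log n)^C\le n$ such that

$$P_n^0(L_n<e^{-N})\le(nR_n+1)/N\to0. \tag{7}$$

The expectation of the same integral restricted to an event is at most the prior probability of that event. Hence

$$\text{events of prior probability at most }e^{-2N}\text{ have posterior probability tending to }0. \tag{8}$$

Both (7) and (8) hold under (D) and under (G).

Now assume (D). Choosing the constants in turn, the following hold outside an event of prior probability $e^{-2N}$.

1. $e^{-CN}\le1/\sigma\le CN$. There are at most $CN$ jumps in $(0,1]$. Each of these jumps, and $G_0^*(\mathbb R^d)$, is at most $CN$. These bounds follow from exponential tails, including that of $\bar\lambda$ under $\Pi_p$.

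2. $G_t^*(\mathbb R^d)\ge e^{-C_1N}$ on $[0,1]$. Under $\Pi_p$, the rates are at most $CN$ and the initial gamma mass is at least $e^{-CN}$. Under $\Pi_\infty$, use the initial mass of the atoms with $\lambda\le2$, which is also gamma distributed.

3. At time 0, at most $C_3N$ atoms exceed $e^{-C_2N}$, and the others have total mass at most $n^{-3}e^{-C_1N}$. The count is Poisson with mean at most $M(C_2N+1)$, and the total has mean at most $Me^{-C_2N}$.

4. The $O(N)$ jumps and large atoms in items 1 and 3 have $|\theta|\le n$.

Discard the small atoms in item 3. Each remaining atom is described by its location, its rate $\lambda$, the first observation time at which it is present, and its log weight $\alpha$ at that time. Truncate $\alpha$ below at $-n^2$ and $\lambda$ above at $n^3$. This affects only weights smaller than $CNe^{-n^2}$, which are negligible by item 2. Then round $\alpha$, $\lambda$, $\theta$ and $\log\sigma$ to multiples of $n^{-5}$.

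These operations change each $f_{t_i}$ by $O(n^{-3})$ in $L^1$. The event above thus splits into at most $e^{CN\log n}$ sets, each of diameter at most $n^{-2}$ in $\max_i\|\cdot\|_1$.

We finish with the square-root argument of Walker (2004). Suppose that one of these sets contains a path $g$ with $d_n(g,f^0)>\zeta$. Let $L^{(i)}$ be the prior integral over that set of the likelihood ratio of the first $i$ observations. Then

$$L^{(i)}/L^{(i-1)}=\bar f_i(y_i)/f^0_{t_i}(y_i),$$

where $\bar f_i$ depends only on earlier observations and is within $n^{-2}$ of $g_{t_i}$ in $L^1$. The conditional mean of the square root of this ratio is at most $\int(g_{t_i}f^0_{t_i})^{1/2}+1/n$. Therefore $E\sqrt{L^{(n)}}\le e^{1-n\zeta^2/2}$.

Take $n\zeta^2=N\log^2n$ and sum over the sets. The square root of their total contribution to $L_n$ has expectation $o(e^{-N})$. The result follows from (7) and (8). ∎

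### A.4 Two lemmas for the lower bounds

**Lemma 3** Let $\xi_1,\xi_2,\dots$ be bounded i.i.d. vectors in $\mathbb R^{p+2}$ with mean $m$, such that $E(l\cdot\xi_1)^4\le C_0\{E(l\cdot\xi_1)^2\}^2$ for all $l$. Let $u_0,\dots,u_p$ be vectors with forward differences $\nabla^ku_0$, and let $0<h\le1$ and $b>0$. Suppose that the square matrix with columns

$$m,\qquad\nabla^ku_0/(bh^k)\quad(0\le k\le p)$$

has smallest singular value at least $c_1$. Let $v_0,\dots,v_p$ lie in a subspace of dimension $p$, and let $\pi_{ia}$ be constants that are absolutely summable in $i$. Then, with probability at least $c_0=1/(12+4C_0)$,

$$\max_a\Big|v_a+\sum_i\pi_{ia}\xi_i-u_a\Big|\ge c_2\,b\,h^p,\qquad c_2=2^{-p}c_1/\sqrt{p+1}.$$

*Proof.* Choose a unit vector $l$ orthogonal to $m$ and to every $v_a$. For some $k$ we have $|l\cdot\nabla^ku_0|\ge c_1bh^k/\sqrt{p+1}$. After changing the sign of $l$ if necessary, $l\cdot u_a\ge c_2bh^p$ for some $a$.

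It remains to show that $X=\sum_i\pi_{ia}\,l\cdot\xi_i$ satisfies $P(X\le0)\ge c_0$. We have $EX=0$ and $EX^4\le(3+C_0)(EX^2)^2$. If $X$ is not almost surely zero, the Hölder and Cauchy-Schwarz inequalities give

$$\frac{(EX^2)^{3/2}}{(EX^4)^{1/2}}\le E|X|=2EX_-\le2\{EX^2\,P(X<0)\}^{1/2}.$$

This proves the claim. ∎

**Lemma 4** Let $S_l=\sum_i\chi_{li}(y_i)$ for $l=1,\dots,U'$, where $\sum_l|\chi_{li}(y)|\le C_1$ for all $i$ and $y$. Put

$$\Delta(f)=\frac1n\sum_l|E_fS_l-E_{f^0}S_l|.$$

If $\zeta\ge4C_1\sqrt{U'/n}$, then for any prior

$$nR_n\ge\tfrac12\min\Big\{-\log\Pi(\Delta<\zeta),\ \frac{n\zeta^2}{8C_1^2}\Big\}-2.$$

*Proof.* Let $\mathcal F$ be the event $\sum_l|S_l-E_{f^0}S_l|\le n\zeta/2$. Under $f^0$, the mean of this sum is at most $(U'\sum_l\mathrm{Var}\,S_l)^{1/2}\le C_1\sqrt{nU'}$. Hence $P^0_n(\mathcal F)\ge1/2$.

If $\Delta(f)\ge\zeta$, choose signs such that $\sum_l\pm(S_l-E_{f^0}S_l)$ has mean at least $n\zeta$ under $f$. Hoeffding's inequality gives $P_f(\mathcal F)\le\exp\{-n\zeta^2/(8C_1^2)\}$. Therefore

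$$m_n(\mathcal F)\le\Pi(\Delta<\zeta)+\exp\{-n\zeta^2/(8C_1^2)\}.$$

Now use $\mathrm{KL}(P^0_n,m_n)\ge P^0_n(\mathcal F)\log\{1/m_n(\mathcal F)\}-\log2$. ∎

### A.5 Proof of theorem 3

By linear independence, there is a bounded function $\chi$ with values in $\mathbb R^{p+2}$ whose integrals against the $p+2$ functions in the theorem form the identity matrix. Put

$$u(t)=\int\chi f^0_t,\qquad\Phi(\theta)=\int\chi(y)k(y|\theta)\,dy,\qquad m=\int\Phi\,dH.$$

The functions $l\cdot\Phi$ form a finite-dimensional space, on which the $L^2(H)$ and $L^4(H)$ norms are equivalent. So the moment condition of Lemma 3 holds for $\xi_i=\Phi(\theta_i)$.

Let $h$ be small, with $nh$ an integer. In a small fixed interval around $t_0$, form $U\asymp1/h$ disjoint blocks. Each block consists of $p+1$ consecutive sub-blocks of $nh$ observations. Within a block, let $u_a$ be the average of $u(t_i)$ over sub-block $a$. Then $\nabla^ku_0/h^k$ is an average of values of $u^{(k)}$ in the interval. If the interval is small enough, the matrix in Lemma 3, with $b=1$, has smallest singular value at least $1/2$.

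Condition on all the weights, and reveal the location of each atom when it first has positive weight. At the start of a block, consider the average of $\int\Phi\,dG_{t_i}$ over sub-block $a$. It has the form

$$v_a+\sum_i\pi_{ia}\Phi(\theta_i).$$

Here $v_a$ is the contribution of the atoms already revealed, and the sum is over atoms that first appear in this block. By Definition 2, the $v_a$ lie in a subspace of dimension $p$, and the new locations are conditionally i.i.d. from $H$.

Call the block *wrong* if one of these averages is at distance at least $c_2h^p$ from $u_a$. This event is determined by the end of the block. By Lemma 3, its conditional probability is at least $c_0$. The number of wrong blocks therefore dominates a binomial $(U,c_0)$ variable, and it is at least $c_0U/2$ except with probability $e^{-c_0U/8}$.

In Lemma 4, let the $S_l$ be the coordinates of the sums of $\chi(y_i)$ over the sub-blocks. Then $U'\asymp1/h$, and each wrong block contributes at least $c_2h^{p+1}$ to $\Delta$. Hence

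$$\Pi(\Delta<c_3h^p)\le e^{-c/h}.$$

Take $h\sim Cn^{-1/(2p+1)}$ with $C$ large enough for Lemma 4 to apply to $\zeta=c_3h^p$. Then $nR_n\ge c/h$. No constant depends on the prior. ∎

### A.6 Proof of theorem 4

**The true path.** Write $H'$ for the density of $H$, and $y^{(1)}$ for the first coordinate of $y$. Define a density

$$q(y)\propto\varphi_1(y)\Big\{1+a\sum_{j\ge1}j^{-2}2^{-j\gamma}\cos(2^jy^{(1)})\Big\},$$

where $a\in\{1/4,1/2\}$ is chosen so that $q\ne H'$. The term in braces is bounded away from zero and has finite $C^\gamma$ norm.

Since $q/H'$ is continuous and not constant, there are disjoint closed cubes $Q_*,Q_0,Q_1,\dots,Q_p$, of equal size, such that

$$\sup_{Q_*}q/H'<\inf_{Q_0}q/H'. \tag{9}$$

For $1\le k\le p$, let $\psi_k$ be smooth and compactly supported, with integral zero, equal to 1 on $Q_k$ and to 0 on the other cubes. Put

$$f^0_t=q+\eta_0\sum_{k=1}^pt^k\psi_k,$$

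where $\eta_0>0$ is small enough that $f^0_t\ge q/2$. This path belongs to $\mathcal C(\beta,\gamma)$ for every $\beta$.

For large $j$, uniformly in $t$,

$$\int\cos(2^jy^{(1)})f^0_t(y)\,dy\ge c_4\,j^{-2}2^{-j\gamma}. \tag{10}$$

Indeed, every term of $q$ contributes a nonnegative amount, and the $j$th term alone gives the stated order. The Fourier transforms of the $\psi_k$ decay faster than any power.

**The statistics.** Let $h$ be within a logarithmic factor of $\epsilon_n(p)^{1/p}$, with $nh$ an integer. Let $j$ be the largest integer for which the right side of (10) is at least $2h^p$. Put $\sigma_*=2^{-j}\log n$.

Divide each cube into cells of a common side $r\in[\sigma_*\log n,\,2\sigma_*\log n]$. Then

$$h^{p/\gamma}\le r\preceq h^{p/\gamma}.$$

For a cell $V$, let $V^\circ$ be the concentric cell of half the side, and write $b=(r/2)^d$ for its volume. Arrange the cells into $\asymp r^{-d}$ disjoint groups $(V_*,V_0,\dots,V_p)$, each containing one cell from every cube. Form $\asymp1/h$ time blocks in $(0,1]$, each with $p+1$ sub-blocks as in A.5. There are $U\asymp1/(hr^d)$ pairs consisting of a block and a group.

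In Lemma 4, use the number of observations from each sub-block falling in each $V^\circ$, together with $S_0=\sum_i\cos(2^jy_i^{(1)})$. Then $C_1=2$ and $U'\asymp U$. We show that

$$\Pi(\Delta<c_5h^p)\le e^{-cU}. \tag{11}$$

**Large bandwidths.** If $\sigma\ge\sigma_*$, every mixture (2) satisfies

$$\Big|\int\cos(2^jy^{(1)})f_t(y)\,dy\Big|\le e^{-\sigma^24^j/2}\le h^p.$$

By (10), the statistic $S_0$ alone gives $\Delta\ge h^p$.

**Small bandwidths.** Suppose that $\sigma<\sigma_*$. For a given group, define a vector $\Phi$ with coordinates

$$\Phi_k(\theta)=I(\theta\in V_k)\int_{V_k^\circ}\varphi_\sigma(y-\theta)\,dy,\qquad k\in\{*,0,\dots,p\}.$$

Since $r/\sigma\ge\log n$,

$$\Big|\int_{V_k^\circ}f_t-\int\Phi_k\,dG_t\Big|\le Ce^{-c\log^2n}=o(bh^p). \tag{12}$$

Condition on $\sigma$, on the weights, and on the group, if any, in which each atom lies. The locations remain independent. Those in a given group have the law of $H$ conditioned on the union of its cells.

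Let $m$ be the mean of $\Phi$ under this law, and let $z_k$ be the centre of $V_k$. We have $\int\Phi_k(\theta)\,d\theta=b(1+o(1))$. By uniform continuity of $H'$ on the cubes,

$$m_k=2^{-d}\frac{H'(z_k)}{\sum_{k'}H'(z_{k'})}\,(1+o(1)).$$

At most one coordinate of $\Phi$ is nonzero at any point. So for a unit vector $l$ we have $|l\cdot\Phi|\le1$ and $E(l\cdot\Phi)^2\ge\sum_kl_k^2m_k^2\ge c$. The moment condition of Lemma 3 therefore holds uniformly.

Let $u(t)$ have coordinates $\int_{V_k^\circ}f^0_t$. Consider the matrix with columns $m,\ u/b,\ u'/b,\dots,u^{(p)}/b$. Its entries are bounded. The derivative columns vanish in rows $*$ and $0$, and they form a triangular matrix in rows $1,\dots,p$ with diagonal entries $\eta_0k!$. By (9), the minor of $(m,u/b)$ in rows $*$ and $0$ is bounded away from zero.

The smallest singular value of this matrix is thus bounded below, uniformly over times and groups. The same holds when the derivatives are replaced by scaled differences of sub-block averages, which changes the entries by $O(h)$.

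Now treat the pairs in order of time, and in any order within a block. For each pair, reveal the locations of the atoms in that group that first appear in that block. Atoms that appear before the block are revealed beforehand, and their contributions span at most $p$ dimensions.

As in A.5, Lemma 3 shows that each pair has conditional probability at least $c_0$ of producing a sub-block average of $\int\Phi\,dG_t$ at distance at least $cbh^p$ from the true average. By (12), each such pair contributes at least $cbh^{p+1}$ to $\Delta$. Except with probability $e^{-c_0U/8}$, there are at least $c_0U/2$ such pairs. Since $Ubh\asymp1$, this proves (11).

**Conclusion.** Write $\epsilon=\epsilon_n(p)$, so that $n\epsilon^2=\epsilon^{-1/p-d/\gamma}$.

For (i), take $h^p\sim C\epsilon$. Since $U\le C'h^{-1-pd/\gamma}$, Lemma 4 applies to $\zeta=c_5h^p$ when $C$ is large. It gives $nR_n\ge cU$. Since $r\preceq h^{p/\gamma}$, we have $n\epsilon^2\preceq U$, which proves (i).

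For (ii), we use the prior mass argument of Castillo (2008). Take $h^p\sim\epsilon(\log n)^{-C}$. Then $U\ge n\epsilon^2(\log n)^{C/p-C'}$, where $C'$ does not depend on $C$. For large $C$, the bound in (11) is below $e^{-2N}$, with $N$ as in (7). Also

$$\Delta(f)\le\frac2n\sum_i\|f_{t_i}-f^0_{t_i}\|_1\le4\,d_n(f,f^0).$$

By (8), the posterior probability of $\{d_n<c_5h^p/4\}$ tends to zero. ∎

### A.7 Proof of corollary 1

In view of Theorems 1 and 4, only the minimax lower bound remains, and this is standard. Put $\epsilon=\epsilon_n(\beta)$, $h=\epsilon^{1/\beta}$ and $r=\epsilon^{1/\gamma}$. Let $\chi$ and $\psi$ be nonzero smooth functions supported in the unit interval and unit cube, with $\int\psi=0$. Consider the paths

$$f_t(y)=\varphi_1(y)+c\,\epsilon\sum_{k,l}\pm\,\chi(t/h-k)\,\psi(y/r-l),$$

where the sum is over the $\asymp1/(hr^d)$ boxes in $[0,1]\times[0,1]^d$. For small $c$ and large $A$, they belong to both smoothness classes.

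Changing one sign gives a Kullback-Leibler divergence of order $c^2nhr^d\epsilon^2=c^2$ between the laws of the data. It also gives a squared distance $d_n^2$ of order $hr^d\epsilon^2$, supported on that box. Assouad's lemma (Tsybakov 2009, Section 2.7.2) shows that every estimator has $E\,d_n^2\ge c'\epsilon^2$ for some choice of signs. Finally, $R_n\ge E\,d_n^2(\hat f,f^0)$ for any sequence of predictive densities. ∎
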